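\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\rd{{\rm d}}
\def\PP{{\mathbb P}}
\def\GG{{\mathbb G}}
\def\deq{\triangleq}

\begin{document}

\title{The Feedback Cost of Information Maximization and Distortion Minimization over Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior matching conveys exactly $nC$ nats about a real-valued source in $n$ channel uses, but it has every output fed back. We ask how much feedback is needed to combine maximal or nearly maximal information with small distortion. The source is uniform on $[0,1]$, and the channel is any discrete memoryless channel with capacity $C>0$ and no zero transition probability. Let $L$ be the shortfall of the mutual information from $nC$, and let $B$ be the directed information carried by the feedback link, which may be quantized or noisy.

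First, we show that the least MMSE is $\exp(-\Theta(1+\min\{n,L+B\}))$, with constants that depend only on the channel. Second, we find the sharp constant for the probability that the estimation error exceeds $e^{-nR}$, with $0<R<C$ fixed. If $L$ and $B$ grow at rates $\ell$ and $r$, its best exponent is $(1+o(1))(\ell+r)$ as $\ell+r\to0$. To first order, one nat of feedback is thus worth exactly one nat of reliability on every such channel. The same converse shows that variable-length codes with zero-rate feedback have best exponent $(1+o(1))(C-R)$ as $R\uparrow C$. Near capacity, Forney's exponent is therefore first-order optimal for these codes, and Burnashev's exponent requires feedback at a positive rate.
\end{abstract}

\section{Introduction}
The posterior matching scheme of Shayevitz and Feder \cite{pm}, which generalizes that of Horstein \cite{horstein}, keeps the mutual information between a real-valued source and $n$ channel outputs at its largest possible value $nC$. Xu \cite{xu} recently proposed to impose this value as a constraint and to minimize distortion under it. For channels such as the $k$-ary symmetric and $k$-ary erasure channels, Xu showed that posterior matching is essentially the only encoder that minimizes the MMSE step by step under the constraint. In that formulation the sender sees every output. Yet information maximization alone needs no feedback, since one can send independent digits of the source. An exponentially small MMSE alone needs none either, since one can quantize the source and use a block code.

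We ask how much feedback it takes to have both. Throughout, the source is uniform on $[0,1]$ and the channel is a \emph{positive} discrete memoryless channel (DMC), meaning that its capacity and all its transition probabilities are positive. Suppose that a scheme falls $L$ nats short of $nC$ and uses $B$ nats of feedback. Theorem~\ref{th:mmse} states that the least MMSE satisfies
\[
\ln\frac1{\mmse}\;\asymp\;1+\min\{n,\,L+B\}
\]
for all $n$, $L$ and $B$, up to factors that depend only on the channel. In particular, an information-maximizing encoder with a bounded amount of feedback has a distortion floor that no number of channel uses can remove.

We do not determine the best constants for the MMSE. We do determine the constant for the probability that the error exceeds $e^{-nR}$, where $0<R<C$ is fixed. By Theorem~\ref{th:exp}, if $L\approx n\ell$ and $B\approx nr$, its best exponent is $\ell+r+O((\ell+r)^{5/4})$ as $\ell+r\to0$.

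Operationally, a nat of feedback and a nat of forgone information are interchangeable in this regime, whatever the positive channel. Returning a hash of a tentative decision is then a first-order optimal use of a weak feedback link. The converse also applies to variable-length coding. By Theorem~\ref{th:vl}, the error exponent at rate $R<C$ and feedback rate $r$ is at most $(1+o(1))(C-R+r)$ as $C-R+r\to0$.

The closest earlier converse is that of Borade, Nakibo\u{g}lu and Zheng \cite[Theorem~1]{bnz}. They used the blowing-up lemma to show that no bit of a capacity-achieving code without feedback can have a positive error exponent on a positive channel. Our bounds are quantitative, and they allow an arbitrary feedback link. Merhav \cite{merhav1,merhav2} studied the excess-error probability and the error moments with no constraint on the mutual information. For variable-length codes, Forney \cite{forney} achieved an exponent of at least $C-R$ with decision feedback (see also \cite{ppv}), and Burnashev \cite{burnashev} found the optimal exponent with full feedback. Draper and Sahai \cite{ds} used hashes on the feedback link. For the Gaussian channel, Mirghaderi, Goldsmith and Weissman \cite{mgw} showed that feedback at rate $r$ raises the exponent by at least $r$. We know of no earlier converse showing that one nat of reliability per nat of feedback is the most that can be gained.

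\section{Problem statements}
Logarithms are natural. The channel has finite alphabets $\sX$ and $\sY$, rows $P_x=P(\cdot|x)$, capacity $C>0$, and
\[
a\deq\min_{x,y}P(y|x)>0 .
\]
Fix a capacity-achieving input distribution $P_X^*$ and let $Q$ be its output distribution. Then $Q(y)\ge a$ for all $y$, and $D(P_x\|Q)\le C$ for all $x$ \cite[Theorem~4.5.1]{gallager}. We write $P^n$ and $Q^n$ for the $n$-fold products.

The source $W$ is uniform on $[0,1]$. A \emph{scheme} of length $n$ has feedback symbols $S=(S_0,\ldots,S_{n-1})$ in finite alphabets of any size. We write $S^t=(S_0,\ldots,S_t)$ and $Y=Y^n$. The symbol $S_0$ is common randomness, independent of $W$. At step $t$ the sender transmits $X_t=\varphi_t(W,S^{t-1})$ and the channel produces $Y_t$. Then, if $t<n$, the symbol $S_t$ is drawn from a kernel $g_t(\cdot|Y^t,S^{t-1})$. The \emph{information loss} and the \emph{amount of feedback} are
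\begin{align}
L\deq nC-I(W;Y,S),\qquad B\deq\sum_{t=1}^{n-1}I(Y^t;S_t|S^{t-1}).
\end{align}
Since $I(W;Y,S)=\sum_t I(W;Y_t|Y^{t-1},S^{t-1})$, we have $L\ge0$. The quantity $B$ is the directed information \cite{massey} through the feedback link. It is at most $H(S|S_0)$. If the link is a memoryless noisy channel used once per step, $B$ is at most $n$ times the capacity of the link.

We let the decoder see $(Y,S)$, which only strengthens the converses. In the schemes of Lemmas~\ref{lm:ach1} and~\ref{lm:ach2}, $S$ is a function of $Y$. In that case $L=0$ is exactly the information maximization condition $I(W;Y^n)=nC$ of \cite{xu}. We consider two problems.

\begin{itemize}[leftmargin=*]
\item Mean squared error

For budgets $\bar L,\bar B\ge0$, find
\begin{align}
\mmse^*(n,\bar L,\bar B)\deq\inf_{L\le\bar L,\;B\le\bar B}\mmse(W|Y,S),
\end{align}
where the infimum is over schemes of length $n$.

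\item Excess-error exponent

For $0<R<C$ and $\ell,r\ge0$, find
\begin{align}
E(R,\ell,r)\deq\sup\;\liminf_{n\to\infty}-\frac1n\ln\PP\big[|W-\hat W_n|>e^{-nR}\big].
\end{align}
The supremum is over sequences of schemes and estimators $\hat W_n(Y,S)$ with $\limsup L/n\le\ell$ and $\limsup B/n\le r$.
\end{itemize}

Both converses start by freezing the feedback. For a transcript $s$ of positive probability, let $x(w,s)\in\sX^n$ be the input sequence, and define
\begin{align}
G_s(y)\deq\int_0^1P^n(y|x(w,s))\,\rd w,\qquad \nu_s\deq P_{Y|S=s}.
\end{align}
Thus $G_s$ is the output distribution that would arise if the sender were shown $s$ regardless of the outputs. The next lemma extends the familiar fact that the output of a good code is close to $Q^n$ in divergence \cite{sv}.

\begin{lemma}\label{lm:freeze}
The posterior density of $W$ given $(S,Y)=(s,y)$ is $P^n(y|x(w,s))/G_s(y)$. Moreover, $b_s\deq D(\nu_s\|G_s)$ and $d_s\deq D(\nu_s\|Q^n)$ satisfy
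\begin{align}
\E[b_S]=B,\qquad \E[d_S]\le L+B .
\end{align}
\end{lemma}
\begin{proof}
The joint density of $(W,S,Y)$ is $P^n(y|x(w,s))\,g(s,y)$, where $g(s,y)=\prod_t g_t(s_t|y^t,s^{t-1})$. This gives the posterior. It also gives $\nu_s(y)/G_s(y)=g(s,y)/P_S(s)$, whose logarithm has expectation $B$. Finally,
\[
\E[d_S-b_S]=\E\ln\frac{P^n(Y|X^n)}{Q^n(Y)}-\E\ln\frac{P^n(Y|X^n)}{G_S(Y)}
=\sum_{t=1}^n\E\,D(P_{X_t}\|Q)-I(W;Y,S)\le L. \qedhere
\]
\end{proof}

We use two standard inequalities. Bounding divergence by $\chi^2$ gives, for any distribution $V$ on $\sY$,
\begin{align}
D(V\|P_x)\le\frac1a\sum_y(V(y)-P_x(y))^2\le\frac2a\,\TV(V,P_x)^2 . \label{eq:chi}
\end{align}
The Donsker--Varadhan inequality gives, for distributions $\mu,\mu'$, an event $F$ and $z>0$,
\begin{align}
z\,\mu(F)\le D(\mu\|\mu')+\ln\big(1+e^z\mu'(F)\big). \label{eq:dv}
\end{align}
We write $E_{\rm r}(\cdot)$ for the random coding exponent of the i.i.d.\ $P_X^*$ ensemble. It is positive at rates below $C$ \cite[Section~5.6]{gallager}.

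\section{Feedback cost of mean squared error}
\subsection{Sufficiency}
Either resource alone gives an exponentially small MMSE. For the binary symmetric channel, geometric decay of the mean error of posterior matching is due to Waeber, Frazier and Henderson \cite{wfh}. We include a proof that covers all positive channels.

\begin{lemma}\label{lm:ach1}
There is $c>0$, depending only on the channel, such that for all integers $0\le k\le n$ the bound $\mmse\le2e^{-ck}$ is met
\begin{enumerate}
\item by a scheme with $L=0$ and $B\le k\ln|\sY|$;
\item by a scheme with $L\le kC$ and $B=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both schemes the first $k$ encoding functions depend on $W$ only through its cell $J$ in a fixed finite partition of $[0,1]$ into intervals. The relative position $U$ of $W$ in its cell is uniform and independent of $(J,Y^k)$. In the last $n-k$ steps we use no feedback and send i.i.d.\ $P_X^*$ symbols generated from $U$. This adds exactly $(n-k)C$ to the mutual information and cannot increase the MMSE. It remains to describe the first $k$ steps.

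For the second scheme, take $M=\lceil e^{kC/2}\rceil$ equal cells and send $J$ with a block code. The loss is at most $kC$, and the MMSE is at most $M^{-2}+e^{-kE_{\rm r}(C/2)}$.

For the first scheme, feed back the outputs. Since $C>0$, there is $y^*$ such that $P(y^*|x)$ is not constant on the support of $P_X^*$. Order the inputs so that $P(y^*|x)$ is nonincreasing, and let $\xi$ be the quantile function of $P_X^*$ in this order. Send $X_{t+1}=\xi(F_t(W))$, where $F_t$ is the CDF of $W$ given $Y^t$. This CDF is continuous and strictly increasing on $[0,1]$. Given $Y^t$, the input has distribution $P_X^*$, so each step conveys exactly $C$ nats.

For $0<u<1$ define
\[
P_u^-\deq\frac1u\int_0^uP_{\xi(v)}\,\rd v,\qquad P_u^+\deq\frac1{1-u}\int_u^1P_{\xi(v)}\,\rd v .
\]
The function $u\mapsto P_u^-(y^*)-P_u^+(y^*)$ is continuous and positive, with positive limits at $0$ and $1$. It is therefore at least some $\Delta>0$, and so $\sum_y\sqrt{P_u^-(y)P_u^+(y)}\le\sqrt{1-\Delta^2}$.

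Fix $w\in(0,1)$ and put $u=F_t(w)$. By Bayes' rule,
\[
F_{t+1}(w)=\frac{uP_u^-(Y_{t+1})}{Q(Y_{t+1})},\qquad 1-F_{t+1}(w)=\frac{(1-u)P_u^+(Y_{t+1})}{Q(Y_{t+1})}.
\]
As $Y_{t+1}\sim Q$ given $Y^t$, induction gives $\E\sqrt{F_k(w)(1-F_k(w))}\le(1-\Delta^2)^{k/2}$. Let $W'$ be a conditionally independent copy of $W$ given $Y^k$. Then
\[
\mmse(W|Y^k)=\tfrac12\E(W-W')^2\le\tfrac12\E|W-W'|=\E\int_0^1F_k(w)(1-F_k(w))\,\rd w\le(1-\Delta^2)^{k/2}. \qedhere
\]
\end{proof}

\subsection{Necessity}
Divergence satisfies no triangle inequality in general. The next lemma shows that it satisfies one, with a constant free of $n$, when the second argument is an output distribution of the channel. The proof uses Marton's sequential coupling \cite{marton}. The idea that a small adapted perturbation of a noisy observation costs little divergence appears, in Gaussian space, in the work of Eldan and Lee \cite{el} and Lehec \cite{lehec}.

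\begin{lemma}\label{lm:triangle}
Let $G=\sum_x\mu(x)P^n(\cdot|x)$ for a distribution $\mu$ on $\sX^n$, and let $\kappa\deq3/a^3$. For all distributions $\nu$ and $\rho$ on $\sY^n$,
\begin{align}
D(\rho\|G)\le\kappa\big[D(\nu\|G)+D(\nu\|Q^n)+D(\rho\|Q^n)\big].
\end{align}
\end{lemma}
\begin{proof}
The random variables in this proof are auxiliary. Draw $Y^n\sim\nu$, and draw $X^n$ given $Y^n=y$ from $\mu(x)P^n(y|x)/G(y)$. Let $V_t$ be the distribution of $Y_t$ given $(X^n,Y^{t-1})$. By the chain rule,
\begin{align}
D(\nu\|G)=D(P_{X^nY^n}\|\mu P^n)=D(P_{X^n}\|\mu)+\sum_t\E\,D(V_t\|P_{X_t}), \label{eq:chain}
\end{align}
where $\mu P^n$ denotes the joint distribution of input and output.

We build $Z^n$ sequentially, using independent randomness. Put $\nu_t=\nu(\cdot|Y^{t-1})$ and $\rho_t=\rho(\cdot|Z^{t-1})$. Given $Y_t=y$, set $Z_t=y$ with probability $\min\{1,\rho_t(y)/\nu_t(y)\}$. Otherwise draw $Z_t$ from the normalization of $(\rho_t-\nu_t)^+$.

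Given $Y^{t-1}$, the sequence $Z^{t-1}$ is independent of $(X^n,Y_t)$. Hence $Z_t$ has distribution $\rho_t$ given $(Y^{t-1},Z^{t-1})$, so that $Z^n\sim\rho$. For the same reason, $Y_t$ has distribution $V_t$ given $(X^n,Y^{t-1},Z^{t-1})$. Let $V_t'$ be the distribution of $Z_t$ under this last conditioning.

With $v=\max\{\nu_t(y),Q(y)\}\ge a$, the probability of changing the symbol $y$ is at most
\[
\Big(1-\frac{\rho_t(y)}{\nu_t(y)}\Big)^+\le\frac{(v-\rho_t(y))^+}{v}\le\frac{\TV(\nu_t,Q)+\TV(\rho_t,Q)}a .
\]
It follows that
\[
\TV(V_t',P_{X_t})\le\TV(V_t,P_{X_t})+\frac{\TV(\nu_t,Q)+\TV(\rho_t,Q)}a .
\]
By \eqref{eq:chi}, the Cauchy--Schwarz inequality and Pinsker's inequality,
\begin{align}
D(V_t'\|P_{X_t})\le\kappa\big[D(V_t\|P_{X_t})+D(\nu_t\|Q)+D(\rho_t\|Q)\big]. \label{eq:step}
\end{align}
Data processing, the chain rule and convexity of divergence give
\[
D(\rho\|G)\le D(P_{X^nZ^n}\|\mu P^n)\le D(P_{X^n}\|\mu)+\sum_t\E\,D(V_t'\|P_{X_t}).
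\]
The claim follows from \eqref{eq:step}, \eqref{eq:chain} and the chain rule for $D(\nu\|Q^n)$ and $D(\rho\|Q^n)$.
\end{proof}

We use this to show that the posterior keeps some mass on two separated intervals. The resulting bound concerns the expected logarithm of the posterior variance, so it is stronger than a bound on the MMSE.

\begin{lemma}\label{lm:var}
Every scheme, of any length, satisfies
\begin{align}
\E\ln\frac1{\Var(W|Y,S)}\le\kappa\,(5L+8B+7).
\end{align}
\end{lemma}
\begin{proof}
Fix $s$, and drop it from $\nu_s,G_s,b_s,d_s$. Given $S=s$ the source has a density. We can therefore split $[0,1]$ into consecutive intervals $I_1,I_2,I_3$, each of conditional probability $1/3$. Let $p_i>0$ be the length of $I_i$. Let $\nu^{(i)}$ be the distribution of $Y$ given $S=s$ and $W\in I_i$, and let
\[
G^{(i)}\deq\frac1{p_i}\int_{I_i}P^n(\cdot|x(w,s))\,\rd w .
\]
By Lemma~\ref{lm:freeze}, for $\nu(y)>0$ the posterior probability of $I_i$ is
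\begin{align}
\pi_i(y)=\frac{p_iG^{(i)}(y)}{G(y)}=\frac{\nu^{(i)}(y)}{3\nu(y)} . \label{eq:pi}
\end{align}
Thus $\nu^{(i)}/G^{(i)}=3p_i\,\nu/G$ and $\nu^{(i)}\le3\nu$. Since $\sum_i\nu^{(i)}=3\nu$, these relations give
\begin{align}
\sum_{i=1}^3\Big[D(\nu^{(i)}\|G^{(i)})+\ln\frac1{p_i}\Big]=3b+3\ln3,\qquad
\sum_{i=1}^3D(\nu^{(i)}\|Q^n)\le3d+3\ln3. \label{eq:sums}
\end{align}
Apply Lemma~\ref{lm:triangle} with $(G^{(i)},\nu^{(i)},\nu)$ in place of $(G,\nu,\rho)$. Together with \eqref{eq:pi}, this yields
\[
\E_\nu\ln\frac1{\pi_i}=\ln\frac1{p_i}+D(\nu\|G^{(i)})-b
\le\ln\frac1{p_i}+\kappa\big[D(\nu^{(i)}\|G^{(i)})+D(\nu^{(i)}\|Q^n)+d\big].
\]
A variance is half the mean squared distance between two independent copies. As $I_1$ and $I_3$ are at distance $p_2$, we get $\Var(W|y,s)\ge\pi_1(y)\pi_3(y)p_2^2$. All terms in \eqref{eq:sums} are nonnegative and $\kappa\ge2$, so
\[
\E_\nu\ln\frac1{\Var(W|Y,S=s)}\le\kappa\,(3b+5d+6\ln3).
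\]
Average over $s$ and use Lemma~\ref{lm:freeze}.
\end{proof}

\begin{theorem}\label{th:mmse}
For a uniform source and a positive DMC, there are constants $c_1,c_2>0$, depending only on the channel, such that for all $n\ge1$ and $\bar L,\bar B\ge0$,
\begin{align}
c_1\big(1+\min\{n,\bar L+\bar B\}\big)\le\ln\frac1{\mmse^*(n,\bar L,\bar B)}\le c_2\big(1+\min\{n,\bar L+\bar B\}\big).
\end{align}
\end{theorem}
\begin{proof}
Lemma~\ref{lm:var} and Jensen's inequality give $\ln(1/\mmse)\le8\kappa(1+\bar L+\bar B)$. Since $h(W|Y,S)\ge-nC$, the maximum entropy property of the Gaussian distribution gives $\ln(1/\mmse)\le2nC+\ln(2\pi e)$. These two bounds prove the upper bound.

For the lower bound, use the first scheme of Lemma~\ref{lm:ach1} with $k=\min\{n,\lfloor\bar B/\ln|\sY|\rfloor\}$, or the second with $k=\min\{n,\lfloor\bar L/C\rfloor\}$. The better of the two gives $\ln(1/\mmse^*)\ge c'\min\{n,\bar L+\bar B\}-c''$ for channel constants $c',c''>0$. Also $\ln(1/\mmse^*)\ge\ln12$, because $\Var(W)=1/12$. A suitable convex combination of these two inequalities finishes the proof.
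\end{proof}

\section{Feedback cost of the excess-error exponent}
In this section $[0,1]$ is divided into $M\ge2$ equal cells. The index of the cell containing $W$ is $J$, and $U$ is the relative position of $W$ in that cell.

\subsection{Sufficiency}
The scheme combines three known devices: decoding with an erasure option \cite{forney}, a hash on the feedback link \cite{ds}, and an alarm signal that stands out against ordinary traffic \cite{kudryashov,bnz}.

\begin{lemma}\label{lm:ach2}
For each $0<R<C$, we have $E(R,\ell,r)\ge\ell+r$ whenever $\ell+r$ is sufficiently small.
\end{lemma}
\begin{proof}
Fix $\zeta\in(0,1)$ with $R<(1-\zeta)C$, and assume $\ell<(1-\zeta)C-R$. Fix an input $x_0$ with $P_{x_0}\ne Q$. Put $M=\lceil e^{nR}\rceil$ and $N=\lceil e^{nr}\rceil$, and let
\[
\gamma=\ln M+n\ell+\ln n,\qquad n_1=\big\lceil(\gamma+n^{2/3})/C\big\rceil,\qquad n_2=\lfloor\zeta n\rfloor .
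\]
Then $n_1+n_2\le n$ for large $n$. Draw $M$ codewords of length $n-n_2$ with i.i.d.\ $P_X^*$ symbols.

The sender transmits the first $n_1$ symbols of codeword $J$. Let $J_1$ be the first index whose codeword satisfies $\sum_{t\le n_1}\ln(P(Y_t|x_t)/Q(Y_t))>\gamma$, with $J_1=0$ if there is none. The receiver returns $J_1$ modulo $N$, or a separate symbol if $J_1=0$. There is no other feedback, so $B\le\ln(N+1)$.

If the returned symbol equals $J$ modulo $N$, the sender fills the remaining steps with i.i.d.\ $P_X^*$ symbols generated from $U$. Otherwise it raises an alarm: it sends $x_0$ for $n_2$ steps and then the rest of codeword $J$. The receiver runs a likelihood ratio test between $Q^{n_2}$ and $P_{x_0}^{n_2}$ on these $n_2$ steps. If it finds no alarm, it outputs $J_1$. Otherwise it decodes the whole codeword by maximum likelihood. The estimate is the midpoint of the decoded cell, and is arbitrary if the output is $0$.

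Averaged over the codebook, three bounds hold.
\begin{enumerate}
\item A wrong codeword passes the threshold with probability at most $e^{-\gamma}$. With Chebyshev's inequality for the true codeword, this gives $\PP[J_1\ne J]\le o(1)+Me^{-\gamma}=o(1)$.
\item At most $M/N$ other indices are congruent to $J$. Hence $\PP[J_1\ne J,\text{ no alarm}]\le(M/N)e^{-\gamma}\le e^{-n(\ell+r)}$.
\item The probability of an alarm together with a maximum likelihood error is at most the error probability of the full-length code. This is at most $\exp(-(n-n_2)E_{\rm r}(R/(1-\zeta)))$.
\end{enumerate}
By Markov's inequality, some codebook meets all three bounds within a factor of $4$. The alarm test errs with probability at most $e^{-\beta n_2}$, where $\beta>0$ is the Bhattacharyya distance between $Q$ and $P_{x_0}$. The exponent is therefore at least
\[
\min\big\{\ell+r,\;\zeta\beta,\;(1-\zeta)E_{\rm r}(R/(1-\zeta))\big\},
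\]
which equals $\ell+r$ when $\ell+r$ is small. Finally, the alarm has probability $o(1)$, so Fano's inequality gives
\begin{align*}
I(W;Y)&\ge I(J;Y^{n_1})+I(U;Y_{n_1+1}^n|J,Y^{n_1})\\
&\ge(1-o(1))\big(\ln M+(n-n_1)C\big)=n(C-\ell)-o(n). \qedhere
\end{align*}
\end{proof}

\subsection{Necessity}
Lemma~\ref{lm:triangle} loses a constant factor, so the sharp converse needs a different argument. We construct a counterfeit output $\tilde Y$ such that $(S,\tilde Y)$ has exactly the distribution of $(S,Y)$. We then show that substituting $\tilde Y$ for $Y$ costs about $L+B$ in divergence and almost always misleads the decoder.

Fix a scheme, a number $\Lambda\ge L+B$, and $0<\epsilon\le1$. Let $K$ be the kernel on $\sY^n$ that, independently in each coordinate, keeps the symbol with probability $e^{-\epsilon}$ and otherwise redraws it from $Q$. This kernel is reversible with respect to $Q^n$. Given $(W,S,Y)$, draw $Z\sim K(\cdot|Y)$. Then draw $\tilde Y$ from $\tilde K_S(\cdot|Z)$, where
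\begin{align}
\tilde K_s(y|z)\deq\frac{\nu_s(y)K(z|y)}{(\nu_sK)(z)}
\end{align}
is the conditional distribution of $Y$ given $(S,Z)=(s,z)$. Thus $(S,Z,\tilde Y)$ and $(S,Z,Y)$ have the same distribution. By reversibility,
\[
\frac{\tilde K_s(y|z)}{K(y|z)}=\frac{\nu_s(y)}{Q^n(y)}\cdot\frac{Q^n(z)}{(\nu_sK)(z)} .
\]
Lemma~\ref{lm:freeze} therefore gives
\begin{align}
\E\ln\frac{\tilde K_S(\tilde Y|Z)}{K(\tilde Y|Z)}=\E\big[d_S-D(\nu_SK\|Q^n)\big]\le\Lambda . \label{eq:reverse}
\end{align}

Let $\PP_0$ and $\PP_1$ be the distributions of $(W,S,Y)$ and $(W,S,\tilde Y)$. Let $\GG$ be the distribution with density $P_S(s)P^n(y|x(w,s))$, under which $S$ is independent of $W$. By Lemma~\ref{lm:freeze},
\begin{align}
\frac{\rd\PP_0}{\rd\GG}(w,s,y)=\frac{\nu_s(y)}{G_s(y)},\qquad D(\PP_0\|\GG)=B. \label{eq:PG}
\end{align}

\begin{lemma}\label{lm:cost}
The counterfeit output satisfies
\begin{align}
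D(\PP_1\|\PP_0)\le\Lambda+\frac{8\epsilon^2n+4\epsilon\sqrt{n\Lambda}}a .
\end{align}
\end{lemma}
\begin{proof}
Let $P_x'=e^{-2\epsilon}P_x+(1-e^{-2\epsilon})Q$, and define $\GG'$ like $\GG$ with $P'$ in place of $P$. Then $\GG'$ is obtained from $\GG$ by applying $K$ twice to the output. Likewise, $\PP_1$ is obtained from $\PP_0$ by applying $K$ and then $\tilde K_S$. By data processing, the chain rule, \eqref{eq:reverse} and \eqref{eq:PG},
\begin{align}
D(\PP_1\|\GG')\le B+\Lambda\le2\Lambda . \label{eq:PG'}
\end{align}
The density in \eqref{eq:PG} depends only on $(s,y)$, and this pair has the same distribution under $\PP_0$ and $\PP_1$. Its logarithm therefore has mean $B$ under $\PP_1$ as well. Put
\[
\Phi\deq\ln\frac{\rd\GG'}{\rd\GG}=\sum_{t=1}^n\ln\frac{P'(y_t|x_t(w,s))}{P(y_t|x_t(w,s))}.
\]
Then the term $B$ in \eqref{eq:PG'} cancels:
\begin{align}
D(\PP_1\|\PP_0)=D(\PP_1\|\GG')+\E_{\PP_1}\Phi-B\le\Lambda+\E_{\PP_1}\Phi . \label{eq:cancel}
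\end{align}

Under $\GG'$ and given $(w,s)$, the terms of $\Phi$ are independent. Each is at most $2\epsilon/a$ in absolute value, because $P$ and $P'$ are at least $a$ and differ by at most $2\epsilon$. By \eqref{eq:chi}, each has mean $D(P_x'\|P_x)\le8\epsilon^2/a$. Hoeffding's lemma and the Donsker--Varadhan inequality give, for every $z>0$,
\[
z\,\E_{\PP_1}\Phi\le D(\PP_1\|\GG')+\ln\E_{\GG'}e^{z\Phi}\le2\Lambda+\frac{8z\epsilon^2n}a+\frac{2z^2\epsilon^2n}{a^2}.
\]
Divide by $z$, minimize over $z$, and substitute into \eqref{eq:cancel}.
\end{proof}

Now let $\psi(s,y)$ be a decoder that either declares an erasure or outputs an index in $\{1,\ldots,M\}$. Let $\mathcal E$ be the event that it outputs an index that differs from $J$ by at least $2$. Suppose that under $\PP_0$ the erasure probability is at most $\delta$, and that $\PP_0(\mathcal E)\le\eta$ with $0<\eta<1$.

We need hypercontractivity of $K$. Let $\alpha>0$ be the logarithmic Sobolev constant of the chain on $\sY$ that redraws its state from $Q$ at rate one. By tensorization and duality, \cite[Lemma~3.2 and Theorem~3.5]{dsc} give $\|Kf\|_2\le\|f\|_{1+e^{-4\alpha\epsilon}}$ for every $n$ and $f$, with norms taken under $Q^n$. Put $\theta\deq\tanh(2\alpha)\in(0,1)$. Since $\tanh(2\alpha\epsilon)\ge\theta\epsilon$, every $A\subset\sY^n$ satisfies
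\begin{align}
\|K1_A\|_2^2\le Q^n(A)^{1+\tanh(2\alpha\epsilon)}\le Q^n(A)^{1+\theta\epsilon}. \label{eq:hyper}
\end{align}

\begin{lemma}\label{lm:fool}
The counterfeit output satisfies
\begin{align}
\PP_1(\mathcal E)\ge1-2\delta-3\eta-\frac{8\Lambda+10}{\theta\epsilon\ln M}.
\end{align}
\end{lemma}
\begin{proof}
Let $A_{s,j}=\{y:\psi(s,y)=j\}$. Call $j$ \emph{heavy} for $s$ if $Q^n(A_{s,j})>M^{-1/2}$, and \emph{light} otherwise. For each $s$ there are at most $\sqrt M$ heavy indices. Under $\GG$, the index $J$ is therefore within $1$ of a heavy index with probability at most $3M^{-1/2}$. Using \eqref{eq:PG}, and \eqref{eq:dv} with $z=\frac12\ln M$, we get
\begin{align}
\PP[\psi(S,Y)\text{ is heavy}]\le\eta+\frac{2(\Lambda+\ln4)}{\ln M}. \label{eq:heavy}
\end{align}
The same bound holds for $\psi(S,\tilde Y)$, since $(S,\tilde Y)$ is distributed as $(S,Y)$.

Let $F$ be the event that $\psi(S,Y)$ and $\psi(S,\tilde Y)$ are light indices that differ by at most $2$. We compare the distribution of $(S,Y,Z,\tilde Y)$ with the reference distribution $P_S(s)Q^n(y)K(z|y)K(\tilde y|z)$. By Lemma~\ref{lm:freeze} and \eqref{eq:reverse}, its divergence from the reference is at most $2\Lambda$. Under the reference and given $s$, reversibility and \eqref{eq:hyper} show that $F$ has probability
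\[
\sum_{\substack{j,j'\text{ light}\\|j-j'|\le2}}\big\langle K1_{A_{s,j}},K1_{A_{s,j'}}\big\rangle
\le5\sum_{j\text{ light}}\|K1_{A_{s,j}}\|_2^2\le5M^{-\theta\epsilon/2}.
\]
Applying \eqref{eq:dv} with $z=\frac12\theta\epsilon\ln M$ gives
\begin{align}
\PP[F]\le\frac{2(2\Lambda+\ln6)}{\theta\epsilon\ln M}. \label{eq:F}
\end{align}

Suppose that neither decision is an erasure, neither is heavy, $F$ does not occur, and $|\psi(S,Y)-J|\le1$. Then the two decisions differ by at least $3$, so $|\psi(S,\tilde Y)-J|\ge2$. The lemma follows from the union bound, \eqref{eq:heavy}, \eqref{eq:F}, and the inequalities $\theta\epsilon\le1$ and $4\ln4+2\ln6<10$.
\end{proof}

Apply \eqref{eq:dv} to $\PP_1$, $\PP_0$ and $\mathcal E$ with $z=\ln(1/\eta)$. Lemmas~\ref{lm:cost} and~\ref{lm:fool} then give a converse that is valid at every length:
\begin{align}
\Big(1-2\delta-3\eta-\frac{8\Lambda+10}{\theta\epsilon\ln M}\Big)\ln\frac1\eta
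\le\Lambda+\ln2+\frac{8\epsilon^2n+4\epsilon\sqrt{n\Lambda}}a . \label{eq:main}
\end{align}

\begin{theorem}\label{th:exp}
For a uniform source, a positive DMC and $0<R<C$, there are $\lambda_0,c>0$, depending only on the channel and $R$, such that
\begin{align}
\ell+r\;\le\;E(R,\ell,r)\;\le\;\ell+r+c\,(\ell+r)^{5/4}
\end{align}
for all $\ell,r\ge0$ with $\ell+r\le\lambda_0$.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lm:ach2}. For the upper bound, let $\lambda=\ell+r\in(0,1]$, and take a sequence of schemes whose exponent exceeds some $E'>0$. Put $M=\lfloor e^{nR}\rfloor$, and let $\psi$ be the index of the cell nearest to $\hat W_n$. If $|W-\hat W_n|\le e^{-nR}$, then $|\psi-J|\le1$ almost surely.

For large $n$, \eqref{eq:main} therefore holds with $\delta=0$, $\eta=e^{-nE'}$, $\Lambda=n\lambda+o(n)$ and $\epsilon=\lambda^{3/4}$. Dividing by $n$ and letting $n\to\infty$ gives
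\[
\Big(1-\frac{8\lambda^{1/4}}{\theta R}\Big)E'\le\lambda+\frac{8\lambda^{3/2}+4\lambda^{5/4}}a .
\]
This proves the claim for small $\lambda>0$. The case $\lambda=0$ follows because $E$ is nondecreasing in $\ell$ and $r$.
\end{proof}

At $\ell=0$, the scheme of Lemma~\ref{lm:ach2} has loss $o(n)$. We do not know whether the same exponent can be reached with $L$ exactly zero. Theorem~\ref{th:mmse}, in contrast, includes that case.

Inequality \eqref{eq:main} also answers a question that makes no reference to mutual information. A \emph{variable-length code} sends a uniform message $J\in\{1,\ldots,M\}$ through inputs $X_t=\varphi_t(J,S^{t-1})$, with no fixed horizon. At a random time $\tau\ge1$ the feedback symbol becomes ``stop'' and remains so, and $J$ is decoded from $(Y^\tau,S^\tau)$. Put $T=\E\tau<\infty$ and $B=\sum_{t\ge1}I(Y^t;S_t|S^{t-1})$, and let $P_{\rm e}$ be the error probability. Let $E_{\rm vl}(R,r)$ be the supremum of $\liminf T^{-1}\ln(1/P_{\rm e})$ over sequences of codes with $T\to\infty$, $T^{-1}\ln M\to R$ and $\limsup B/T\le r$.

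\begin{theorem}\label{th:vl}
For a positive DMC there are $\lambda_1,c>0$, depending only on the channel, with the following property. If $R<C$, $r\ge0$ and $\lambda\deq C-R+r\le\lambda_1$, then
\begin{align}
C-R\;\le\;E_{\rm vl}(R,r)\;\le\;\lambda+c\,\lambda^{7/6}.
\end{align}
In particular, $E_{\rm vl}(R,0)=(1+o(1))(C-R)$ as $R\uparrow C$.
\end{theorem}
\begin{proof}
Codes that feed back only the stop signal achieve the exponent $C-R$ \cite{forney,ppv}. They have $B\le H(\tau)\le\ln(eT)$, which proves the lower bound.

For the upper bound, we turn a variable-length code into a scheme of length $n=\lceil kT\rceil$, where $k=\lambda^{-1/6}$. Identify $J$ with the cell of $W$, and generate i.i.d.\ $P_X^*$ symbols $X_1',\ldots,X_n'$ from $U$. Follow the code up to time $\tau$, and send $X_t'$ at each time $t>\tau$. Declare an erasure if $\tau\ge n$. By Markov's inequality we may take $\delta=1/k$. The amount of feedback does not increase.

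Given its past, each step after $\tau$ conveys exactly $C$ nats, and each step up to $\tau$ conveys at most $C$. The loss of the scheme is thus at most the total expected shortfall of the steps up to $\tau$. By the chain rule and Fano's inequality,
\[
L\le CT-I(J;Y^\tau,S^\tau)\le CT-(1-P_{\rm e})\ln M+\ln2 .
\]
If the exponent of the sequence exceeds $E'>0$, then for large $T$ inequality \eqref{eq:main} applies with $\eta=e^{-TE'}$, $\Lambda=T\lambda+o(T)$ and $\epsilon=\lambda^{3/4}$. Dividing by $T$ and passing to the limit gives
\[
\Big(1-2\lambda^{1/6}-\frac{8\lambda^{1/4}}{\theta R}\Big)E'\le\lambda+\frac{8\lambda^{4/3}+4\lambda^{7/6}}a .
\]
Since $R\ge C/2$ when $\lambda$ is small, the claim follows.
\end{proof}

With full feedback the optimal exponent is $C_1(1-R/C)$, where $C_1=\max_{x,x'}D(P_x\|P_{x'})$ \cite{burnashev}. Strict convexity of $D(P_x\|\cdot)$ gives $C_1>C$. By Theorem~\ref{th:vl}, reaching this exponent as $R\uparrow C$ requires a feedback rate of at least $(C_1/C-1-o(1))(C-R)$.

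Finally, the feedback cost separates the two channel families that \cite{xu} treats together. A $k$-ary symmetric channel with crossover probability in $(0,1)$ and nonzero capacity is positive, so all three theorems apply to it. For a $k$-ary erasure channel with erasure probability in $(0,1)$, the conclusions of Theorems~\ref{th:mmse} and~\ref{th:exp} fail.

To see this, use the code of Lemma~\ref{lm:ach2} with $\ell=0$ and $n_2=0$. After $n_1$ steps, let the receiver return one bit saying whether exactly one codeword agrees with the unerased symbols. This happens with probability $1-o(1)$. That codeword is then certainly correct, and the sender switches to symbols generated from $U$. Otherwise the sender completes the codeword. This scheme has $B\le\ln2$ and $L=o(n)$, while its excess-error probability and its MMSE are exponentially small. The positivity assumption therefore cannot simply be dropped.

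{\small
\begin{thebibliography}{99}
\bibitem{pm} O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, 1963.
\bibitem{xu} A.~Xu, ``Optimal feedback communication with information maximization and distortion minimization,'' arXiv:2606.09698, 2026.
\bibitem{bnz} S.~Borade, B.~Nakibo\u{g}lu and L.~Zheng, ``Unequal error protection: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009; arXiv:0803.2570.
\bibitem{merhav1} N.~Merhav, ``On optimum parameter modulation--estimation from a large deviations perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{merhav2} N.~Merhav, ``Exponential error bounds on parameter modulation--estimation for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1212.4649.
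\bibitem{forney} G.~D. Forney, ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{burnashev} M.~V. Burnashev, ``Data transmission over a discrete channel with feedback: Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, 1976.
\bibitem{ds} S.~C. Draper and A.~Sahai, ``Variable-length channel coding with noisy feedback,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008.
\bibitem{mgw} R.~Mirghaderi, A.~Goldsmith and T.~Weissman, ``Achievable error exponents in the Gaussian channel with rate-limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
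\bibitem{massey} J.~L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. ISITA}, 1990.
\bibitem{sv} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{wfh} R.~Waeber, P.~I. Frazier and S.~G. Henderson, ``Bisection search with noisy responses,'' \emph{SIAM J. Control Optim.}, vol.~51, 2013.
\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\bibitem{el} R.~Eldan and J.~R. Lee, ``Regularization under diffusion and anticoncentration of the information content,'' \emph{Duke Math. J.}, vol.~167, 2018.
\bibitem{lehec} J.~Lehec, ``Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol.~25, 2016.
\bibitem{kudryashov} B.~D. Kudryashov, ``On message transmission over a discrete channel with noiseless feedback,'' \emph{Probl. Inf. Transm.}, vol.~15, 1979.
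\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste, ``Logarithmic Sobolev inequalities for finite Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~6, 1996.
\end{thebibliography}
}

\end{document}
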